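# UNIFORMLY CONSISTENT STANDARD ERRORS FOR SCAD AND LASSO USING RANDOMLY PERTURBED TUNING

Claude

*Autonomous unpublished manuscript*

Standard errors for penalized likelihood estimators are usually taken from a sandwich formula. The known justification requires every nonzero coefficient to lie far above the selection threshold. Without that requirement, no standard error is uniformly consistent for a fixed tuning parameter. This article shows that the obstruction disappears when the tuning parameters are multiplied by independent random factors $1+o(1)$ and the variance is taken conditionally on these factors. A sandwich formula based on the second derivative of the penalty is then uniformly consistent for any given linear combination of the SCAD or LASSO coefficients. The combination is also asymptotically linear about its own mean. The model may be misspecified, no minimum signal strength is needed, and the dimension may far exceed the sample size. We assume a smooth convex loss, light tails, an approximately sparse target, and a population Hessian that dominates the concavity of the penalty. The tuning level must lie between $n^{-1/2}$ and $1$ by logarithmic margins, and the estimator is the local maximizer near the target. For LASSO with normal errors of known variance, a trace norm version holds for every mean vector and every design with normalized columns.

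*Key words and phrases.* LASSO, model misspecification, penalized likelihood, sandwich formula, SCAD, uniform consistency.

**1. Introduction.** Penalized likelihood methods such as LASSO [23] and SCAD [5] select variables and estimate coefficients in one step. Fan and Li [5] attach standard errors to the estimates through a sandwich formula. Hunter and Li [9] derive such a formula from their perturbed MM algorithm and leave three matters open. They do not prove that it is consistent. Their simulations show it falling systematically below the true standard deviation, and they suggest that a small modification might help. They also raise the question of what happens when the full model is wrong.

Fan and Peng [7] prove consistency of the sandwich formula for a correct model of dimension $d$, provided that $d^5/n\to0$ and all nonzero coefficients are much larger than the tuning parameter $\lambda$. Later oracle theory allows far larger dimensions but keeps a minimum signal condition [6, 8]. There is a reason for this. Leeb and Pötscher [14, 21] show that the sampling distribution of a thresholding estimator cannot be estimated uniformly well, and their argument also applies to its variance (Example 1 below). Much subsequent work therefore replaces the estimator by a debiased one [1, 3] or studies inference after randomized selection [18, 22, 25]. Louart [16] gives a central limit theorem for regularized M-estimators with $d=O(n)$. None of this provides a uniformly consistent standard error for the sparse estimator itself.

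We obtain one by making two small changes. First, each coefficient receives its own tuning parameters, drawn once at random from a narrow range around $\lambda$. Second, the sandwich uses the curvature of the penalty rather than that of its quadratic majorizer. Under the conditions of Section 3.1, the error in estimating $n$ times the conditional variance is at most of order

$$\{\log(nd)\}^C\Big(\lambda+\frac1{\sqrt n\,\lambda}\Big)^{1/2},$$

uniformly over the distribution of the data. Apart from logarithms, this tends to zero under the classical requirements $\lambda\to0$ and $\sqrt n\lambda\to\infty$. Thus, although any fixed tuning is defeated by some distribution, no distribution in the class defeats more than a vanishing fraction of the tunings.

For fixed $d$ one would expect this, because a random threshold rarely falls within sampling error of a given coefficient. In high dimensions that reasoning fails. Our conditions allow about $1/\lambda$ coefficients at the threshold, and nearly $\sqrt n$ variables may enter or leave the model from one sample to the next. The main step is to show that these variables carry a vanishing share of the influence on any given linear combination.

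Several ingredients come from elsewhere. Random penalty weights appear, for another purpose, in the randomized LASSO of Meinshausen and Bühlmann [17]. Random thresholds are used to make algorithms replicable in [10], and exponential perturbations are used to stabilize optimization problems in [11, 12]. Our localization argument is in the style of Loh and Wainwright [15], and our leave-one-out expansion is in the style of El Karoui [4].

Section 2 defines the estimator and its standard error. Section 3 states the results. Section 4 gives examples showing why both changes are needed, and Section 5 discusses limitations. Proofs are in the Appendix.

**2. Penalized likelihood with perturbed tuning.** Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(x,y)$, where $x\in R^d$ and $n\ge3$. Let $\rho(x^T\beta,y)$ be the negative log-likelihood of a working model. Maximizing the penalized likelihood means minimizing

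$$L_n(\beta)+\sum_{j=1}^dp_j(|\beta_j|),\qquad L_n(\beta)=\frac1n\sum_{i=1}^n\rho(x_i^T\beta,y_i).\tag{2.1}$$

Fix a nonrandom $\lambda>0$ and put $\Lambda=\log(nd)$. Let $\xi=(\xi_j,\xi_j')_{j\le d}$ consist of independent variables with density $e^{-|t|}/2$, independent of the data. Set

$$\lambda_j=\lambda\exp(\xi_j/\Lambda^2),\qquad\lambda_j'=\lambda\exp(\xi_j'/\Lambda^2).\tag{2.2}$$

These $2d$ numbers equal $\lambda\{1+O_P(1/\Lambda)\}$ uniformly in $j$.

For LASSO we take $p_j(t)=\lambda_jt$ and put $\gamma=0$. For SCAD with parameter $a>2$, we put $\gamma=1/(a-1)$ and define $p_j$ by $p_j(0)=0$ and

$$p_j'(t)=\min\{\lambda_j,\ \gamma(a\lambda_j'-t)_+\}.\tag{2.3}$$

This is the usual SCAD penalty when $\lambda_j=\lambda_j'=\lambda$. The perturbed penalty is still singular at zero, concave on $(0,\infty)$ and eventually flat, so the algorithm of [9] applies to it. We call $\beta$ *stationary* if $\nabla L_n(\beta)+u=0$ for some $u$ satisfying

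$$u_j=p_j'(|\beta_j|)\operatorname{sgn}(\beta_j)\ \text{ if }\beta_j\ne0,\qquad|u_j|\le p_j'(0+)\ \text{ if }\beta_j=0.\tag{2.4}$$

Fix a unit vector $c$, for instance a coordinate vector. Our goal is to estimate

$$V=\operatorname{var}(c^T\hat\beta\mid\xi),$$

the sampling variance of the estimator with the tuning that was actually used.

Let $S$ be the support of $\hat\beta$. Write $e_i=\rho'(x_i^T\hat\beta,y_i)$, where derivatives of $\rho$ refer to its first argument. Define $\hat v$ to be zero off $S$ and

$$\hat v_S=\big[\nabla^2L_n(\hat\beta)_{SS}+\operatorname{diag}\{p_j''(|\hat\beta_j|)\}_{j\in S}\big]^{-1}c_S,\tag{2.5}$$

with $p_j''=0$ at the knots. If the matrix is singular, set $\hat v=0$. The variance estimate is

$$\hat V=\frac1n\bigg[\frac1n\sum_{i=1}^n(e_ix_i^T\hat v)^2-\Big(\frac1n\sum_{i=1}^ne_ix_i^T\hat v\Big)^2\bigg].\tag{2.6}$$

The formula of [9] has $p_j'(|\hat\beta_j|)/(\varepsilon+|\hat\beta_j|)$ in place of $p_j''(|\hat\beta_j|)$, where $\varepsilon$ is their small smoothing constant. The second derivative already occurs in the limiting covariance of [5]. What is new here is the validity of (2.6) without the oracle property.

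**3. Uniform consistency of the sandwich formula.**

3.1. *Conditions.* Let $K\ge1$ be a constant, with $a\le K$ in the case of SCAD. The notation $\|\cdot\|$ means the Euclidean or the operator norm.

(C1) The function $\rho(\cdot,y)$ is convex and three times continuously differentiable, with $\rho''\le K$ and $|\rho'''|\le K$.

(C2) For every unit vector $u$, $E\exp\{(u^Tx)^2/K\}\le2$. There is a vector $\beta^*$ such that $e^*=\rho'(x^T\beta^*,y)$ satisfies $E(e^*x)=0$ and $E\exp(|e^*|/K)\le2$.

(C3) The smallest eigenvalue of $H=E\{\rho''(x^T\beta^*,y)xx^T\}$ is at least $\gamma+1/K$.

(C4) $\sum_j\min(|\beta_j^*|,\lambda)\le K$.

Condition (C1) covers linear and logistic regression. In (C2), $\beta^*$ is only the best-fitting parameter of the working model. Condition (C4) holds if $\|\beta^*\|_1\le K$. It also holds if $\beta^*$ has at most $K/\lambda$ nonzero entries of arbitrary sizes.

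Let $\mathcal B$ be a nonrandom closed convex set that contains the $\ell_1$ ball of radius $\Lambda/4$ about $\beta^*$ and is contained in the one of radius $\Lambda$. We take $\hat\beta$ to be a measurable minimizer of (2.1) over $\mathcal B$. When $\|\beta^*\|_1\le\Lambda/4$, one may use $\mathcal B=\{\|\beta\|_1\le\Lambda/2\}$, which does not depend on $\beta^*$. Put

$$\delta=\frac1{\sqrt n\,\lambda},\qquad r=(\lambda+\delta)^{1/2}.$$

PROPOSITION 3.1. *There is a constant $C$, depending only on $K$, such that the following holds under* (C1)–(C4) *when $n\ge C$ and $\Lambda^Cr\le1$. With probability at least $1-C\exp(-\Lambda^{3/2}/C)$, $\hat\beta$ is interior to $\mathcal B$ and is the only stationary point there. On this event it has at most $C/\lambda$ nonzero entries and $\|\hat\beta-\beta^*\|\le C\sqrt\lambda$.*

For LASSO, convexity shows that $\hat\beta$ is the unrestricted minimizer on this event.

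3.2. *The main result.* Write $e_i^*=\rho'(x_i^T\beta^*,y_i)$.

THEOREM 3.1. *There is a constant $C$, depending only on $K$, such that the following holds under* (C1)–(C4) *when $n\ge C$ and $\Lambda^Cr\le1$. For every unit vector $c$,*

$$E\min\{1,\ n|\hat V-V|\}\le\Lambda^Cr.\tag{3.1}$$

*Moreover, there is a vector $v^\circ$, nonrandom given $\xi$, with $\|v^\circ\|\le C$ and*

$$\sqrt n\,\{c^T\hat\beta-E(c^T\hat\beta\mid\xi)\}=-\frac1{\sqrt n}\sum_{i=1}^ne_i^*x_i^Tv^\circ+R,\qquad(ER^2)^{1/2}\le\Lambda^Cr.\tag{3.2}$$

The bounds can tend to zero even when $\log d$ grows like a small power of $n$. By Markov's inequality, (3.1) also applies to fixed tunings. For each distribution, the conditional expectation of the error given $\xi$ is at most $(\Lambda^Cr)^{1/2}$, outside a set of $\xi$ of probability at most $(\Lambda^Cr)^{1/2}$.

COROLLARY 3.1. *Consider any sequence of problems satisfying* (C1)–(C4) *with the same $K$ and with $\Lambda^Cr\to0$. For fixed $z,\sigma_0>0$ and standard normal $Z$,*

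$$I(nV\ge\sigma_0^2)\,\Big[P\big\{|c^T\hat\beta-E(c^T\hat\beta\mid\xi)|\le z\hat V^{1/2}\,\big|\,\xi\big\}-P(|Z|\le z)\Big]\to0$$

*in probability.*

3.3. *Normal errors.* In the normal linear model the sparsity condition can be removed. For LASSO, so can the eigenvalue condition, if the error is measured in trace norm.

Let $X$ be a fixed $n\times d$ matrix with columns $X_j$, and let $\mathbf y\sim N(\mu,I_n)$ with $\mu$ arbitrary. Take $L_n(\beta)=\|\mathbf y-X\beta\|^2/(2n)$, and let $\hat\beta$ minimize (2.1) over $R^d$. Since the error variance is known, the sandwich becomes $\hat V=\|X\hat v\|^2/n^2$. For LASSO, the corresponding estimate of the covariance of $X\hat\beta$ is the projection $P_S$ onto the selected columns.

THEOREM 3.2. (a) *Suppose that the eigenvalues of $X^TX/n$ lie in $[\gamma+1/K,K]$ and that $\lambda\le1$. There is a constant $C$, depending only on $K$, such that if $n\ge C$ and $\Lambda^C\delta^{1/2}\le1$, then for SCAD or LASSO, every $\mu$ and every unit vector $c$,*

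$$E\,n|\hat V-V|\le\Lambda^C\delta^{1/2}.$$

(b) *For LASSO, suppose only that $\|X_j\|^2\le n$ for all $j$. Then for every $d$, $\mu$ and $\lambda$,*

$$E\big\|P_S-\operatorname{cov}(X\hat\beta\mid\xi)\big\|_*\le6\Lambda^2\delta\,\big(E|S|+n^{-1}\big),$$

*where $\|\cdot\|_*$ is the trace norm.*

Since $\|P_S\|_*=|S|$ almost surely, part (b) is essentially a relative error bound. It is useful as soon as $\sqrt n\lambda$ is large compared with $\Lambda^2$.

**4. Examples.** In all three examples, $\lambda\to0$ and $\sqrt n\lambda\to\infty$. The estimators are Lipschitz functions of normal vectors, so their variances converge along with their distributions.

EXAMPLE 1 (*Fixed tuning*). This is the argument of [14, 21]. Let $d=1$, $x=1$ and $y\sim N(\theta,1)$. Use least squares with the ordinary SCAD or LASSO penalty. Then $\hat\beta=(\bar y-\lambda)_+$ whenever $-\lambda\le\bar y\le2\lambda$. For $\theta=\lambda+h/\sqrt n$,

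$$n\operatorname{var}(\hat\beta)\to\operatorname{var}\{(h+Z)_+\}.$$

The limit is $1/2-1/(2\pi)$ at $h=0$ and tends to $1$ as $h\to\infty$. The laws for two values of $h$ are contiguous, so no statistic can converge to different constants under them. Hence no variance estimator is uniformly consistent when the tuning is nonrandom.

EXAMPLE 2 (*A single random tuning parameter*). Let $X_0,X_1,X_2$ be orthogonal, with squared lengths $n/2,n,n$. Put $X_3=(X_1+X_2)/2+X_0$, and let $\mathbf y\sim N(X_1+X_2+hX_0/\sqrt n,\,I_n)$. Fit LASSO on $X_1,X_2,X_3$ with a common $\lambda$, and write $\hat\theta=2X_0^T\mathbf y/n$.

With probability tending to one, the stationarity conditions are satisfied by

$$\hat\beta_3=\hat\theta_+,\qquad\hat\beta_j=X_j^T\mathbf y/n-\lambda-\hat\beta_3/2\quad(j=1,2).$$

Thus $n\operatorname{var}(\hat\beta_3)\to\operatorname{var}\{(h+\sqrt2Z)_+\}$ for every such sequence of $\lambda$. Contiguity again rules out uniform consistency, even when the common $\lambda$ is drawn at random independently of the data. This is why (2.2) perturbs the coordinates separately.

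EXAMPLE 3 (*The curvature term*). In Example 1, take $\theta=3\lambda/2$, with either fixed or perturbed tuning. Then $\hat\beta/\lambda\to1/2$ and $nV\to1$ in probability, and (2.6) gives $n\hat V\to1$. If $\varepsilon=o(\lambda)$, the curvature $p_1'(\hat\beta)/(\varepsilon+\hat\beta)$ of the majorizer tends to $2$. The standard error based on it therefore tends to one third of the true standard deviation.

**5. Discussion.** A consistent standard error for a sparse estimator does not require the right model to be selected, or even the same model from sample to sample. Under our conditions, a relatively negligible perturbation of the tuning suffices.

Two points of interpretation matter. First, $V$ is conditional on $\xi$, so redrawing $\xi$ adds variation that $\hat V$ does not measure. Second, the intervals of Corollary 3.1 cover the mean of the estimator and do not account for its bias. Confidence sets for $\beta^*$ based on a sparse estimator are necessarily large [20], and our results do not change this.

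Condition (C3) is a real restriction for SCAD. With $a=3.7$, it admits the linear regression designs of [9] with correlations $0.1$ and $0.5$, but not $0.9$. For logistic regression with standardized covariates it requires a larger $a$. We do not treat Poisson regression, the Cox model or a data-driven choice of $\lambda$. The powers of $\Lambda$ have not been optimized, and we have not studied the accuracy of the method at moderate sample sizes.

## APPENDIX

Constants $C$ depend only on $K$ and may change from line to line. An event is *negligible* if its probability is at most $C\exp(-\Lambda^{3/2}/C)$. A union of $(nd)^C$ negligible events is negligible. A negligible event contributes at most $Cn^{-10}$ to the mean of any variable whose second moment is at most $(nd)^C$.

We write $Y\prec\alpha$ if $|Y|\le\Lambda^C\alpha$ outside a negligible event. The constant in each statement is chosen last. We may therefore assume that $n$ is large and that $\Lambda^Cr$ is small for each of the finitely many constants that occur. By (C2), $\max_{i,j}|x_{ij}|\prec1$ and $\max_i|e_i^*|\prec1$. Also $x_k^Tb\prec\|b\|$ whenever $b$ is independent of $x_k$.

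We use standard concentration inequalities from [2]. In particular, the Efron–Stein inequality says that $\operatorname{var}(f)\le\sum_kE(f-f_k)^2$ when $f$ is a function of independent variables and $f_k$ does not involve the $k$th.

Call the tuning *central* if $\|\xi\|_\infty\le\Lambda^{3/2}$ and *regular* if $\|\xi\|_\infty\le\Lambda^{3/2}+1$. It is central outside a negligible event. For regular tuning,

$$\lambda/2\le\lambda_j,\lambda_j'\le2\lambda,\qquad\kappa_j:=a\lambda_j'-(a-1)\lambda_j\ge\lambda/2.$$

Here $\kappa_j$ is the first knot of (2.3). For LASSO, put $\kappa_j=\infty$.

PROOF OF PROPOSITION 3.1. The argument applies equally when one observation is omitted from the sum defining $L_n$. Write $\nabla L$ and $\nabla^2L$ for the population gradient and Hessian. By (C1) and (C2),

$$\|\nabla^2L(\beta)\|\le C,\qquad\|\nabla^2L(\beta)-H\|\le C\|\beta-\beta^*\|.$$

Put $\tau=\Lambda^C/\sqrt n$. Let $G$ be the event that all entries of

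$$\nabla L_n(\beta^*),\qquad n^{-1}\textstyle\sum_ix_ix_i^T-Exx^T,\qquad\nabla^2L_n(\beta)-\nabla^2L(\beta)$$

are at most $\tau$ in absolute value, the last uniformly over $\|\beta-\beta^*\|_1\le\Lambda$.

The complement of $G$ is negligible. For a fixed $\beta$, this follows from moment bounds of order $q=\Lambda^{3/2}$ for independent sums. For uniformity, note that

$$t\mapsto\{\rho''(x_i^T\beta^*+t,y_i)-\rho''(x_i^T\beta^*,y_i)\}x_{ij}x_{il}$$

vanishes at zero and has Lipschitz constant at most $K\max_{i,j}x_{ij}^2$. Symmetrization and the contraction inequality [13, Theorem 4.12] bound the $L^q$ norm of the corresponding centered supremum by that of

$$4K\Lambda\max_{i,j}x_{ij}^2\,\Big\|n^{-1}\sum_i\epsilon_ix_i\Big\|_\infty,$$

where the $\epsilon_i$ are random signs. This norm is at most $\Lambda^C/\sqrt n$, and Markov's inequality applies.

The event $G$ involves only the data. Assume now that $G$ holds and that the tuning is regular. Let $\beta\in\mathcal B$ be a minimizer over $\mathcal B$ or a stationary point. Put $h=\beta-\beta^*$ and $g=\nabla L_n(\beta)$. Then $\|g-\nabla L(\beta)\|_\infty\le2\tau\Lambda$, and $(g+u)^Th\le0$ for some $u$ satisfying (2.4).

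Let $A=\{j:|\beta_j^*|>\lambda\}$. By (C4), $|A|\le K/\lambda$ and $\|\beta^*_{A^c}\|_1\le K$. Hence

$$\nabla L(\beta)^Th+\sum_{j\notin A}u_j\beta_j\le2\tau\Lambda^2+2\lambda\|h_A\|_1+2\lambda K\le C\sqrt\lambda\,\|h\|+C\lambda.$$

Each $u_j\beta_j$ is nonnegative. Convexity and (C3) give $\nabla L(\beta)^Th\ge\min(\|h\|^2,\|h\|)/C$. Therefore

$$\|h\|\le C\sqrt\lambda,\qquad\sum_{j\notin A}u_j\beta_j\le C\lambda.$$

By the first bound and (C4), the set $U_0=A\cup\{j:|\beta_j|\ge\lambda/2\}$ has at most $C/\lambda$ elements. Off $U_0$ we have $u_j\beta_j\ge\lambda|\beta_j|/2$. Thus

$$\|h\|_1\le|U_0|^{1/2}\|h\|+\|\beta_{U_0^c}\|_1+K\le C.$$

So $\beta$ is interior to $\mathcal B$, and hence stationary.

A nonzero coordinate outside $U_0$ has $|g_j|=\lambda_j$. Since $\|\nabla L(\beta)\|\le C\sqrt\lambda$ and $2\tau\Lambda\le\lambda/16$,

$$\#\{j:\beta_j\ne0\text{ or }|g_j|\ge\lambda/8\}\le s:=\lceil C/\lambda\rceil.\tag{A.1}$$

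If $|U|\le3s$, $b\in\mathcal B$ and $\|b-\beta^*\|\le C\sqrt\lambda$, then

$$\|\{\nabla^2L_n(b)-H\}_{UU}\|\le C\sqrt\lambda+3s\tau\le\Lambda^Cr\le\frac1{2K},\qquad\Big\|\Big(\frac1n\sum_ix_ix_i^T\Big)_{UU}\Big\|\le C.\tag{A.2}$$

Finally, $p_j(|t|)+\gamma t^2/2$ is convex. So two stationary points $\beta,b$ satisfy

$$\{\nabla L_n(\beta)-\nabla L_n(b)\}^T(\beta-b)\le\gamma\|\beta-b\|^2.$$

If both lie in $\mathcal B$, then (A.2) and (C3) force $\beta=b$. □

The proof of Theorem 3.1 uses four lemmas and the following notation. Assume that $G$ holds and that the tuning is regular. Put

$$M=1+\gamma,\qquad g=\nabla L_n(\hat\beta),\qquad\zeta=M\hat\beta-g.$$

Stationarity says that $\hat\beta_j=\phi_j(\zeta_j)$, where $\phi_j$ is an odd, continuous, piecewise linear function determined by the tuning. The table assigns to each coordinate a state, the slope $D_j$ of $\phi_j$ in that state, and a *slack* $\omega_j\ge0$.

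| State | Condition | $D_j$ | $\omega_j/\Lambda^2$ |
|---|---|---|---|
| 0 | $\hat\beta_j=0$ | $0$ | $\log(\lambda_j/\lvert g_j\rvert)$ |
| 1 | $0<\lvert\hat\beta_j\rvert\le\kappa_j$ | $1/M$ | $\log[a\lambda_j'/\{\lvert\hat\beta_j\rvert+(a-1)\lambda_j\}]$ |
| 2 | $\kappa_j<\lvert\hat\beta_j\rvert<a\lambda_j'$ | $1$ | $\infty$ |
| 3 | $\lvert\hat\beta_j\rvert\ge a\lambda_j'$ | $1/M$ | $\log\{\lvert\hat\beta_j\rvert/(a\lambda_j')\}$ |

For LASSO only states 0 and 1 occur, and we set $\omega_j=\infty$ in state 1.

Given two fits with the same tuning, say that $j$ *switches* if its two values of $\zeta_j$ lie in different linear pieces of $\phi_j$, with endpoints assigned as in the table. Every piece has length at least $\lambda/2$. Every breakpoint has a side on which the slack measures the distance to that breakpoint. Consequently,

$$\begin{gathered}\text{if $j$ switches and $\zeta_j$ changes by at most $t\le\lambda/4$,}\\ \text{then $\omega_j\le4\Lambda^2t/\lambda$ in at least one of the two fits.}\end{gathered}\tag{A.3}$$

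For a symmetric matrix $A$ and a diagonal matrix $D$ with entries in $[0,1]$, define

$$B(A,D)=I+(A-MI)D=(I-D)+(A-\gamma I)D.$$

LEMMA A.1. *Suppose that $D$ vanishes off $U$ and that the eigenvalues of $A_{UU}$ lie in $[\gamma+1/(2K),C]$. Then $B=B(A,D)$ is invertible. If $Bz=f$, then $z_U$ depends only on $f_U$, and $\|z_U\|\le C\|f_U\|$.*

PROOF. Taking the inner product of $Bz=f$ with $Dz$ gives $\|Dz\|^2/(2K)\le\|Dz\|\,\|f_U\|$. The identity $z=f-(A-MI)Dz$ then gives all the assertions. □

For the slope matrix $D=\operatorname{diag}(D_j)$ of a fit, $D_j^{-1}-M=p_j''(|\hat\beta_j|)$ on $S$. Hence $DB(A,D)^{-1}$ is the symmetric matrix $\{A_{SS}+\operatorname{diag}(p_j'')\}^{-1}$, padded with zeros. Define

$$w=B(H,D)^{-1}c,\qquad v=Dw,\qquad v^\circ=E(v\mid\xi),$$

taking $D=0$ when $G$ fails or the tuning is not regular. All three vectors have norm at most $C$ by Lemma A.1. By (A.2), $\|\hat v-v\|\prec r$.

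The next lemma is where the random tuning enters.

LEMMA A.2. *Let $J\subset\{1,\dots,d\}$ and $0<\eta\le1$. Let $W\ge0$ be a function of the data, of $\hat\beta$ and of the states. Then*

$$E[W;\,G,\ \xi\text{ central},\ \omega_j\le\eta\ \forall j\in J]\le(e\eta)^{|J|}E[W;\,G,\ \xi\text{ regular},\ \omega_j\le1\ \forall j\in J].$$

PROOF. It suffices to prove the inequality with the states on $J$ prescribed. For $j\in J$, call $\xi_j$ *free* if the prescribed state is 0, and call $\xi_j'$ free if it is 1 or 3. Condition on data in $G$ and on all tuning variables that are not free.

For a fixed solution, each slack is a constant plus or minus the corresponding free variable. Within the regular range, changing the free variables preserves stationarity and all states as long as these slacks stay nonnegative.

Suppose that two regular values of the free variables both produce the prescribed states. In each coordinate, choose the value that lies further in the direction of increasing slack. Both solutions are stationary for the resulting regular tuning, so they coincide by uniqueness.

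Thus $\hat\beta$ and $W$ are constant on the set of regular values producing the prescribed states. If the left-hand event is nonempty, it lies in a cube of side $\eta$. The unit cube with the same corner contains a central point, so it is regular and lies in the right-hand event. The Laplace density varies by a factor of at most $e$ on a unit interval, and the result follows. □

LEMMA A.3. *Let a bar denote quantities computed with observation $k$ omitted and the same tuning. Let $F$ be the set of coordinates that switch between the two fits. Then $P(F\ne\emptyset)\le\Lambda^C\delta^2$, $e_k-e_k^*\prec r$, and*

$$nc^T(\hat\beta-\bar\beta)+e_k^*x_k^T\bar v\prec r+I(F\ne\emptyset).\tag{A.4}$$

*Furthermore, $\max_j|\zeta_j-E(\zeta_j\mid\xi)|\prec n^{-1/2}$.*

PROOF. Work on the event that the tuning is central and $G$ holds for both fits. Put $z=\zeta-\bar\zeta$ and $f=-e_kx_k/n$. Since $\|\hat\beta-\beta^*\|_1\le C$, we have $e_k\prec1$.

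Write $\hat\beta-\bar\beta=\tilde Dz$, where $\tilde D$ contains the secant slopes of the $\phi_j$ on $F$ and equals $\bar D$ off $F$. Note that $F\subset S\cup\bar S$. Let $\bar H$ be the Hessian of the reduced loss at $\bar\beta$, and let $\tilde H$ be its average over the segment from $\bar\beta$ to $\hat\beta$. The definitions of $\zeta$ and $\bar\zeta$ give

$$B(\tilde H,\tilde D)z=f.$$

The bounds below hold simultaneously for all $U\supset S\cup\bar S$ with $|U|\le3s$. Lemma A.1 yields $\|\hat\beta-\bar\beta\|\prec\sqrt s/n$, and hence $\max_i|x_i^T(\hat\beta-\bar\beta)|\prec s/n$. By (C1) and (A.2),

$$\|\{(\tilde H-\bar H)(\hat\beta-\bar\beta)\}_U\|\prec s^{3/2}/n^2\le Cr/n.$$

By independence, $x_k^T(\bar\beta-\beta^*)\prec\sqrt\lambda$. It follows that $e_k-e_k^*\prec r$.

Let $m=B(\bar H,\bar D)^{-1}f$. Lemma A.1, applied to $\bar S\cup\{j\}$, shows that the $j$th row of this inverse has norm at most $C$. The row does not involve observation $k$, so $\|m\|_\infty\prec1/n$. Now

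$$B(\bar H,\tilde D)(z-m)=(\bar H-\tilde H)(\hat\beta-\bar\beta)-(\bar H-MI)(\tilde D-\bar D)m.$$

Applying Lemma A.1 once more gives

$$\|(z-m)_U\|\prec(r+|F|^{1/2})/n.\tag{A.5}$$

We next bound $|F|$. If $F\ne\emptyset$, then (A.5) gives $\|z_F\|\le\Lambda^C|F|^{1/2}/n$. At least half of the coordinates in $F$ therefore move by at most $2\Lambda^C/n$. By (A.3), each of these has slack at most $\eta=\Lambda^C/(n\lambda)$ in one of the fits. Thus, outside a negligible event,

$$|F|\le2(N+\bar N),$$

where $N$ and $\bar N$ count the coordinates with slack at most $\eta$ in the two fits.

By (A.1), at most $s$ coordinates have slack at most 1. Summing Lemma A.2 with $W=1$ over all $J$ of size $q$ gives

$$E\Big[\binom Nq;\,G,\ \xi\text{ central}\Big]\le(e\eta s)^q\le(\Lambda^C\delta^2)^q,$$

and the same holds for $\bar N$. Taking $q=1$ bounds $P(F\ne\emptyset)$. Taking $q=\lceil\Lambda^{3/2}\rceil$ shows that $|F|\prec1$. Then (A.5) gives $\|z\|_\infty\prec1/n$.

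To obtain (A.4), write

$$c^T(\hat\beta-\bar\beta)=c^T\bar Dm+c^T\tilde D(z-m)+c^T(\tilde D-\bar D)m.$$

The last two terms are $\prec\{r+I(F\ne\emptyset)\}/n$. The first equals $f^T\bar DB(\bar H,\bar D)^{-1}c$. The vector multiplying $f$ is within $\Lambda^Cr$ of $\bar v$ by (A.2), and neither vector involves observation $k$. Together with $e_k-e_k^*\prec r$, this proves (A.4).

Finally, write $z^{(k)}$ for $z$, and let $E_k$ denote expectation given $\xi$ and the first $k$ observations. Since $\bar\zeta$ does not involve observation $k$,

$$\zeta_j-E(\zeta_j\mid\xi)=\sum_{k=1}^n(E_k-E_{k-1})z_j^{(k)}.$$

Truncate each $z_j^{(k)}$ at $\Lambda^C/n$. The truncated sum is $\prec n^{-1/2}$ by Azuma's inequality. Both fits always lie in $\mathcal B$, so $E(z_j^{(k)})^2\le\Lambda^C$. The remainder therefore has $L^1$ norm at most $C\exp(-\Lambda^{3/2}/C)$. Markov's inequality and a union bound over $j$ finish the proof. □

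LEMMA A.4. $E\|v-v^\circ\|^2\le\Lambda^C\delta$.

PROOF. Fit an independent second sample with the same tuning, and mark its quantities with a dagger. By Lemma A.3, $\|\zeta-\zeta^\dagger\|_\infty\prec n^{-1/2}$. So, outside a negligible event, (A.3) partitions the switching coordinates into two sets. Those in $F_1$ have $\omega_j\le\eta$ and those in $F_2$ have $\omega_j^\dagger\le\eta$, where now $\eta=\Lambda^C\delta$.

Let $\check D$ equal $D^\dagger$ on $F_1$ and $D$ elsewhere. It differs from $D$ only on $F_1$ and from $D^\dagger$ only on $F_2$. Put $\check w=B(H,\check D)^{-1}c$ and $\check v=\check D\check w$. Then

$$\check w-w=-B(H,\check D)^{-1}(H-MI)(\check D-D)w.$$

Hence $\|\check v-v\|\le C\|w_{F_1}\|$. In the same way, $\|\check v-v^\dagger\|\le C\|w^\dagger_{F_2}\|$.

By symmetry and Lemma A.2 with $J=\{j\}$ and $W=w_j^2$,

$$\begin{aligned}E\|v-v^\dagger\|^2&\le C\sum_jE[w_j^2;\,G,\ \xi\text{ central},\ \omega_j\le\eta]+Cn^{-10}\\&\le C\eta\,E\|w\|^2+Cn^{-10}.\end{aligned}$$

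The left side equals $2E\|v-v^\circ\|^2$, and $\|w\|\le C$. □

PROOF OF THEOREM 3.1. Put

$$T=\sqrt n\,c^T\hat\beta+n^{-1/2}\sum_ie_i^*x_i^Tv^\circ.$$

Let $T_k$ be the same expression with $\bar\beta$ in place of $\hat\beta$ and the $k$th summand removed. By (A.4),

$$\sqrt n\,(T-T_k)+e_k^*x_k^T(\bar v-v^\circ)\prec r+I(F\ne\emptyset).$$

The left side has fourth moment at most $(nd)^C$. The vector $\bar v-v^\circ$ is independent of observation $k$. Outside a negligible event, $\bar v=v$ whenever $F$ is empty. Lemmas A.3 and A.4 therefore give

$$nE(T-T_k)^2\le CE\|\bar v-v^\circ\|^2+\Lambda^C(r^2+\delta^2)\le\Lambda^Cr^2.$$

Since $E(e^*x)=0$, the remainder in (3.2) is $R=T-E(T\mid\xi)$. The Efron–Stein inequality, applied conditionally on $\xi$, proves (3.2).

Let $\Omega=E(e^{*2}xx^T)$, so that $\|\Omega\|\le C$. By (3.2) and Lemma A.4,

$$E|nV-v^{\circ T}\Omega v^\circ|+E|v^T\Omega v-v^{\circ T}\Omega v^\circ|\le\Lambda^Cr.$$

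It remains to show that $n\hat V-v^T\Omega v\prec r$. Outside a negligible event, this follows from four bounds.

- The centering term in (2.6) is $(g^T\hat v)^2\le Cs\lambda^2\le C\lambda$.
- Replacing $e_i^2$ by $e_i^{*2}$ changes $n\hat V$ by at most $\Lambda^Cr$, by Lemma A.3 and (A.2).
- The entries of $n^{-1}\sum_ie_i^{*2}x_ix_i^T-\Omega$ are $\prec n^{-1/2}$, and $\|\hat v\|_1^2\le Cs$. Replacing the sample matrix by $\Omega$ therefore costs at most $\Lambda^C\delta$.
- Replacing $\hat v$ by $v$ costs at most $\Lambda^Cr$.

This proves (3.1). □

PROOF OF COROLLARY 3.1. Given $\xi$, the summands in (3.2) are independent, identically distributed and centered, with third absolute moments at most $C$. Their variance is $nV+o_P(1)$. On $\{nV\ge\sigma_0^2\}$, apply the Berry–Esseen theorem together with (3.1) and (3.2). □

PROOF OF THEOREM 3.2. We use the following facts about a Lipschitz function $f$ of $\mathbf y\sim N(\mu,I_n)$, where $\mathbf y^\dagger$ is an independent copy:

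$$\|E\nabla f\|^2\le\operatorname{var}(f)\le E\|\nabla f\|^2,\qquad E|f(\mathbf y)-f(\mathbf y^\dagger)|\le\sqrt{\pi/2}\,E\|\nabla f\|.\tag{A.6}$$

The first follows by projection onto linear functions. The second is the Gaussian Poincaré inequality [2], and the third is the Maurey–Pisier inequality [19].

For part (a), put $H=X^TX/n$. The objective is strongly convex for all data and all tunings, so Lemma A.2 holds with $G$ equal to the whole sample space. Strong convexity also makes $\hat\beta$ and $\zeta$ Lipschitz in $\mathbf y$ with constant $C/\sqrt n$. Gaussian concentration gives $\|\zeta-\zeta^\dagger\|_\infty\prec n^{-1/2}$. This is the only part of Lemma A.3 used in Lemma A.4, so $E\|v-v^\circ\|^2\le\Lambda^C\delta$ here as well.

Letting $\eta\downarrow0$ in Lemma A.2 shows that, almost surely on the event of central tuning, no $\zeta_j$ is at a breakpoint. There $\hat v=v$, and the gradient of $\sqrt n\,c^T\hat\beta$ in $\mathbf y$ is $Xv/\sqrt n$. Thus $n\hat V=v^THv$, while (A.6) gives

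$$v^{\circ T}Hv^\circ\le nV\le E(v^THv\mid\xi).$$

Both $n\hat V$ and $nV$ are at most $C$ for every tuning. Part (a) follows from the bound on $E\|v-v^\circ\|^2$.

For part (b), let $R_j$ be the LASSO residual vector when column $j$ is omitted, and put $b_j=|X_j^TR_j|/n$. This does not depend on $\lambda_j$. A LASSO residual is the projection of $\mathbf y$ onto a convex set [24], so $b_j$ is Lipschitz in $\mathbf y$ with constant $n^{-1/2}$.

If $\lambda_j>b_j$, every solution has $\hat\beta_j=0$. If $\lambda_j<b_j$, none does. Almost surely, then, all solutions have support $S=\{j:\lambda_j<b_j\}$. The selected columns are linearly independent, since otherwise moving along a null direction would give a solution with smaller support. The support and signs are locally constant in $\mathbf y$, so the Jacobian of $X\hat\beta$ is $P_S$.

Let $\Psi$ be the distribution function of $\lambda_j$. The Laplace density is bounded by its distribution function, so $\Psi'(t)\le\Lambda^2\Psi(t)/t$. Also $\Psi(t)=(t/\lambda)^{\Lambda^2}/2$ for $t\le\lambda$. Treating $t\ge\lambda/e$ and $t<\lambda/e$ separately gives

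$$\Psi'(t)\le(e\Lambda^2/\lambda)\{\Psi(t)+e^{-\Lambda^2}\}.$$

Note that $\sum_jE\Psi(b_j)=E|S|$ and $de^{-\Lambda^2}\le1/n$. The last inequality in (A.6) therefore yields

$$E|S\triangle S^\dagger|=\sum_jE|\Psi(b_j)-\Psi(b_j^\dagger)|\le4\Lambda^2\delta\,(E|S|+n^{-1}).\tag{A.7}$$

Comparing both projections with $P_{S\cap S^\dagger}$ shows that $\|P_S-P_{S^\dagger}\|_*\le|S\triangle S^\dagger|$. Put $\Pi=E(P_S\mid\xi)$. By Jensen's inequality,

$$E\|P_S-\Pi\|_*\le E|S\triangle S^\dagger|.$$

By (A.6), $\Pi^2\preceq\operatorname{cov}(X\hat\beta\mid\xi)\preceq\Pi$. Since $\|P_S-P_{S^\dagger}\|\le1$,

$$E\|\Pi-\operatorname{cov}(X\hat\beta\mid\xi)\|_*\le E\operatorname{tr}(\Pi-\Pi^2)=\tfrac12E\operatorname{tr}\{(P_S-P_{S^\dagger})^2\}\le\tfrac12E|S\triangle S^\dagger|.$$

Adding the last two bounds and using (A.7) completes the proof. □

## REFERENCES

[1] Bellec, P. C. and Zhang, C.-H. (2023). Debiasing convex regularized estimators and interval estimation in linear models. *Ann. Statist.* **51**.

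[2] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford Univ. Press.

[3] Bühlmann, P. and van de Geer, S. (2015). High-dimensional inference in misspecified linear models. *Electron. J. Stat.* **9**.

[4] El Karoui, N. (2018). On the impact of predictor geometry on the performance of high-dimensional ridge-regularized generalized robust regression estimators. *Probab. Theory Related Fields* **170**.

[5] Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* **96**.

[6] Fan, J. and Lv, J. (2011). Nonconcave penalized likelihood with NP-dimensionality. *IEEE Trans. Inform. Theory* **57**.

[7] Fan, J. and Peng, H. (2004). Nonconcave penalized likelihood with a diverging number of parameters. *Ann. Statist.* **32**.

[8] Fan, J., Xue, L. and Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. *Ann. Statist.* **42**.

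[9] Hunter, D. R. and Li, R. (2005). Variable selection using MM algorithms. *Ann. Statist.* **33**.

[10] Impagliazzo, R., Lei, R., Pitassi, T. and Sorrell, J. (2022). Reproducibility in learning. *Proc. 54th ACM STOC*.

[11] Kalai, A. and Vempala, S. (2005). Efficient algorithms for online decision problems. *J. Comput. System Sci.* **71**.

[12] Kelner, J. A. and Spielman, D. A. (2006). A randomized polynomial-time simplex algorithm for linear programming. *Proc. 38th ACM STOC*.

[13] Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

[14] Leeb, H. and Pötscher, B. M. (2006). Performance limits for estimators of the risk or distribution of shrinkage-type estimators, and some general lower risk-bound results. *Econometric Theory* **22**.

[15] Loh, P.-L. and Wainwright, M. J. (2015). Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima. *J. Mach. Learn. Res.* **16**.

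[16] Louart, C. (2026). A central limit theorem for regularized M-estimators. arXiv:2608.15034.

[17] Meinshausen, N. and Bühlmann, P. (2010). Stability selection. *J. Roy. Statist. Soc. Ser. B* **72**.

[18] Perry, R., Panigrahi, S. and Witten, D. (2026). Post-selection inference for penalized M-estimators via score thinning. arXiv:2601.13514.

[19] Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* **1206**. Springer.

[20] Pötscher, B. M. (2009). Confidence sets based on sparse estimators are necessarily large. *Sankhyā A* **71**.

[21] Pötscher, B. M. and Leeb, H. (2009). On the distribution of penalized maximum likelihood estimators: The LASSO, SCAD, and thresholding. *J. Multivariate Anal.* **100**.

[22] Tian, X. and Taylor, J. (2018). Selective inference with a randomized response. *Ann. Statist.* **46**.

[23] Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *J. Roy. Statist. Soc. Ser. B* **58**.

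[24] Tibshirani, R. J. and Taylor, J. (2012). Degrees of freedom in lasso problems. *Ann. Statist.* **40**.

[25] Zrnic, T. and Jordan, M. I. (2023). Post-selection inference via algorithmic stability. *Ann. Statist.* **51**.
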